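\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,color}
\usepackage[top=2.8cm,bottom=2.8cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=black]{hyperref}

\newcounter{chap}
\newcommand{\heading}[1]{\bigskip\begin{center}\large
  \underline{\textbf{\color{blue}#1}}\end{center}\nopagebreak}
\newcommand{\chapter}[1]{\stepcounter{chap}\heading{Chapter \thechap: #1}}
\newcommand{\runin}[1]{\medskip\noindent{\bf #1.}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal V}
\newcommand{\cA}{\mathcal A}

\begin{document}

\title{Depth Collapse in Order-Preserving\\ Residual Fourier Networks\\
\bigskip
{\Large Sharp rates under polynomial weight bounds}}
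\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\hrule
\bigskip
\noindent{\bf Abstract}

\medskip
\noindent
A residual Fourier network carries one scalar state through its blocks and feeds the input into each block. The basic error estimate for this architecture comes from a continuous-time flow, and a scalar flow preserves the order of states. We determine what order preservation costs when one size parameter $N$ bounds width times depth, the frequencies, and the amplitudes. Every order-preserving network of depth $L$ on $[0,1]^d$ is uniformly within $2^{-n}$ of a rational function of degree $(Ndn)^{O(\log 2L)}$. The exponent is logarithmic in the depth, and this order is optimal. The best error of such networks for the Takagi function is $\exp(-\Theta(\log^2N))$, between the algebraic rate of rational approximation and the exponential rate of ReLU networks. A function computed from the binary digits of the input by a Boolean circuit of size $s$ needs, in the worst case and at a fixed small $L^2$ error, order-preserving size $2^{\Theta(\sqrt s)}$. Corresponding statements hold for scalar neural ODEs with bounded analytic vector fields. In contrast, once copies of the block $z\mapsto z-\beta\sin z$ are allowed, for any fixed $\beta>1$, polynomial size suffices. It follows that residual Fourier networks simulate, in $L^2$ and with polynomial overhead, all $[0,1]$-valued sine and ReLU networks with at most exponentially large weights.

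\bigskip
\noindent{\it keywords:} residual Fourier networks, neural ODEs, power of depth, self-similar functions, rational approximation

\bigskip
\hrule

\bigskip
\noindent{\bf Intended audience.} The paper is written for readers in approximation theory. The proofs use one-variable complex analysis, classical polynomial inequalities, and basic facts about Boolean circuits.

\heading{Prologue: Three questions about a scalar state}

The survey of Davis and Motamed \cite{DM} gives two accounts of why depth helps. In the first, ReLU networks approximate self-similar functions, such as the Takagi function, at an exponential rate. In the second, residual Fourier networks improve the error estimate for shallow networks by discretizing a scalar differential equation. Reading the two accounts together raises three questions.
\begin{enumerate}
\item {\it The worth of depth.} How much can $L$ blocks do if each of them, like a scalar flow, preserves the order of states?
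\item {\it Self-similarity.} Does the exponential rate of the first account survive in the regime of the second?
\item {\it Other architectures.} Is a network with one scalar state weaker than a general sine network? The survey names the relation between these architectures as a research direction.
\end{enumerate}
We answer these questions for networks whose frequencies and amplitudes are polynomially bounded in the number of neurons. Measured by rational degree, $L$ order-preserving blocks are worth about $\log L$ compositions. The exponential rate becomes $\exp(-\Theta(\log^2N))$. Without order preservation, the scalar state costs only polynomial overhead in $L^2$. All results concern the existence of networks; training is not considered.
\begin{itemize}
\item {\bf Chapter 1} fixes the setting, reviews earlier work, and states the results.
\item {\bf Chapter 2} proves the collapse theorem and the lower bounds.
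\item {\bf Chapter 3} gives the matching constructions and the polynomial simulation.
\end{itemize}
{\bf Chapter 4} lists limitations and open problems.

\chapter{Setting and main results}

Throughout, $X=[0,1]^d$, $\log$ is the logarithm to base two, $N\ge2$, and $n\ge1$. The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. A rational function on a set is a quotient of real polynomials whose denominator is positive on that set. Its degree is the larger of the two total degrees. Piecewise linear functions are continuous and have finitely many pieces.

\section{Residual Fourier networks and scalar flows}

\runin{Networks}
As in \cite{Kam,DM}, a residual Fourier network of width $W$ and depth $L$ has output $z_L(x)$, where
\begin{equation}\label{eq:net}
z_0=0,\qquad z_\ell=z_{\ell-1}+v_\ell(z_{\ell-1})+g_\ell(x),\qquad \ell=1,\dots,L,
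\end{equation}
$$
g_\ell(x)=\Re\sum_{j=1}^W b_{\ell j}e^{i\omega_{\ell j}\cdot x},\qquad
v_\ell(z)=\Re\sum_{j=1}^W b'_{\ell j}e^{i\omega'_{\ell j}z},\qquad v_1=0.
$$
The frequencies are real and the amplitudes are complex. The network has {\it size at most $N$} if
$$
WL\le N\qquad\text{and}\qquad |b_{\ell j}|,\ |b'_{\ell j}|,\ \|\omega_{\ell j}\|_1,\ |\omega'_{\ell j}|\le N.
$$
It is {\it order-preserving} if every map $z\mapsto z+v_\ell(z)$ is nondecreasing on $\R$. This holds, for example, if $\sum_j|b'_{\ell j}\omega'_{\ell j}|\le1$ in each block. We write $\cF_N$ for the set of outputs of networks of size at most $N$, and $\cM_N$ for the outputs of the order-preserving ones.

Order preservation refers to the state, and the output need not be monotone in $x$. Every shallow Fourier network is order-preserving, so $\bigcup_N\cM_N$ is dense in $C(X)$.

\runin{Flows}
For $S\ge2$ put
$$
\Omega_S=\{(x,z)\in\mathbb C^d\times\mathbb C:\ \operatorname{dist}(x_i,[0,1])<1/S\text{ for all }i,\ |\Im z|<1/S\}.
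$$
Let $\cO_N$ be the set of functions $x\mapsto z(1)$ obtained from
\begin{equation}\label{eq:flow}
\dot z=V(t,x,z),\qquad z(0)=0,\qquad \int_0^1\sup_{\Omega_N}|V(t,\cdot,\cdot)|\,dt\le N.
\end{equation}
Here $V$ is measurable in $t$, holomorphic on $\Omega_N$, and real at real points. This class includes the infinitely wide and deep networks of \cite[(1.10)--(1.11)]{Kam} whose controls have frequencies at most $N$ and total mass at most $N/e$.

\runin{Background and overview}
Kammonen et al.\ \cite{Kam} introduced the architecture \eqref{eq:net} and estimated its error by Monte Carlo discretization of a flow. Davis, Motamed and Runborg \cite{DMR} proved spectral accuracy for piecewise smooth functions of one variable. They approximate a step function exponentially fast by iterating the order-preserving block $z+\pi^{-1}\sin\pi z$. Order-preserving networks can therefore have exponentially large slopes, and our lower bounds cannot come from a Lipschitz estimate. Exponential ReLU rates for self-similar functions are due to Daubechies et al.\ \cite{DDFHP} and rest on Telgarsky's sawtooth \cite{Tel15}. Telgarsky \cite{Tel17} also approximated ReLU networks by rational functions, with a degree that is exponential in the depth.

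\runin{Works on narrow networks}
Topological obstructions are known for narrow networks and neural ODEs that receive the input only at the start \cite{DDT,KKW,RL}. They do not apply to our classes, which are dense. On the positive side, Vardi, Yehudai and Shamir \cite{VYS} simulate wide ReLU networks by narrow ones with polynomial overhead, outside a set of small measure. Their hidden state has several coordinates. Bournez, Cohen and Wurm \cite{BCW} prove Turing completeness for iterated networks of width four. A simulation of residual Fourier networks by ReLU networks is given in \cite{DM}. Corollary~\ref{cor:sim} below supplies the opposite direction.

\section{Main results}

Approximating each block by a polynomial and composing gives a degree that is exponential in $L$. With order preservation, the exponent $L$ can be replaced by $\log L$.

\begin{theorem}[Depth collapse]\label{thm:collapse}
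The output of an order-preserving network of size at most $N$ and depth $L$ is within $2^{-n}$, uniformly on $X$, of a rational function of degree at most $(Ndn)^{C\log 2L}$. Every function in $\cO_N$ is uniformly within $2^{-n}$ of a rational function of degree at most $(Ndn)^{C\log N}$.
\end{theorem}

Let $H(x)=1-|2x-1|$ be the hat function on $[0,1]$, and let $\tau=\sum_{k\ge1}2^{-k}H^{\circ k}$ be the Takagi function. In the next two theorems, $\cA_N$ stands for either $\cM_N$ or $\cO_N$.

\begin{theorem}[Self-similar functions]\label{thm:rate}
Let $d=1$.
\begin{enumerate}
\item[(a)] Let $f=\sum_{k\ge1}a^{-k}g\circ T^{\circ k}$, where $|a|>1$ and the maps $g:[0,1]\to\R$ and $T:[0,1]\to[0,1]$ are piecewise linear. With constants depending on $a,g,T$,
$$
\inf_{u\in\cA_N}\|f-u\|_{L^\infty}\le C\exp(-c\log^2N).
$$
\item[(b)] For the Takagi function,
$$
\inf_{u\in\cA_N}\|\tau-u\|_{L^1}\ge\exp(-C\log^2N).
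$$
For order-preserving networks of depth $L$, the error is at least $N^{-C\log2L}$.
\end{enumerate}
\end{theorem}

Part (b) is deduced from Theorem~\ref{thm:collapse}. Part (a) then shows that the exponent in Theorem~\ref{thm:collapse} cannot be replaced by $o(\log L)$.

To describe general targets, consider a Boolean circuit of two-input NAND gates. Its inputs are the first $k\ge1$ binary digits of each coordinate of $x$, and its outputs are $o_1,\dots,o_q$. We call $f(x)=\sum_j2^{-j}o_j$ a {\it circuit function of size $s$}, where $s$ is the total number of inputs, gates and outputs.

\begin{theorem}[The cost of order preservation]\label{thm:circuit}
Let $f$ be a circuit function of size $s$.
\begin{enumerate}
\item[(a)] There is $u\in\cA_N$ with $\|f-u\|_{L^2(X)}\le2^{-n}$ and $N\le2^{C\sqrt s}n^C$.
\item[(b)] If $d=1$ and $f$ is the $k$-th binary digit of $x$, so that $s=k+1$, then $u\in\cA_N$ and $\|f-u\|_{L^2}\le1/16$ imply $N\ge2^{c\sqrt s}$.
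\item[(c)] Fix $\beta>1$. There is $u\in\cF_N$ with $\|f-u\|_{L^2(X)}\le2^{-n}$ and $N\le C_\beta(s+n)^C$. Every block of this network has either $|dv_\ell/dz|\le1/2$ on $\R$ or $v_\ell(z)=-\beta\sin z$.
\end{enumerate}
\end{theorem}

For $0\le\beta\le1$ the map $z-\beta\sin z$ is nondecreasing, so (b) applies. Thus $\beta=1$ is the exact threshold in (c).

\begin{corollary}\label{cor:sim}
Let $f:X\to[0,1]$ be realized by a feed-forward network with any acyclic wiring and with sine or ReLU activations. Suppose it has at most $p\ge d$ weights and biases, all bounded by $2^p$. Then there is $u\in\cF_N$ with $\|f-u\|_{L^2(X)}\le2^{-n}$ and $N\le(p+n)^C$.
\end{corollary}

Conversely, \eqref{eq:net} is itself a sine network with skip connections. In this sense residual Fourier networks and general sine networks, which include SIRENs \cite{Sitz}, are polynomially equivalent in $L^2$. Applied to partial sums of $\tau$, the corollary gives $L^2$ error $C\exp(-N^c)$ in $\cF_N$, in contrast with Theorem~\ref{thm:rate}(b).

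\runin{Sources of the ideas}
Growth of order $n^{\Theta(\log n)}$ is known for the breakpoints of parametric and time-dependent shortest paths \cite{Gus,Car,FHS}. Our halving recursion is modeled on those upper bounds, which concern piecewise linear functions. Analytic blocks have no breakpoints to count. In their place we use a small family of orbits, blended by Shepard interpolation with Taylor polynomials \cite{She,Far}. Adding a value to an occupied register and later removing it goes back to Ben-Or and Cleve \cite{BC}; see \cite{BIZ} for a version with a small parameter. The grouping of gates in Theorem~\ref{thm:circuit}(a) follows Williams \cite{Wil} and Shalunov \cite{Sha}. Evaluating a circuit in the digits of one number, as in Theorem~\ref{thm:circuit}(c), is an idea of Karloff and Ruzzo \cite{KR}.

\chapter{Depth collapse and lower bounds}

This chapter proves Theorem~\ref{thm:collapse} and derives the lower bounds. Orbits of an order-preserving chain never cross. As a result, polynomially many sample orbits suffice to follow every orbit through all layers at once, and every orbit can be recovered from them by a formula of low degree. Doubling the depth then multiplies the degree by only a polynomial factor.

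\section{A collapse estimate for analytic chains}

\begin{proposition}\label{prop:chain}
Let $S\ge2$. For $k=1,\dots,L$ let $\psi_k(x,z)-z$ be holomorphic on $\Omega_S$, bounded there by $S$, and real at real points. Suppose that each $\psi_k$ is of one of two types:
\begin{enumerate}
\item[(A)] $\psi_k$ does not depend on $x$ and is nondecreasing on $\R$;
\item[(B)] $\partial_z\psi_k\ge1/S$ on $X\times\R$.
\end{enumerate}
Put $z_0=0$ and $z_k=\psi_k(x,z_{k-1})$. Then $z_L$ is within $2^{-n}$, uniformly on $X$, of a rational function of degree at most $(SLdn)^{C\log2L}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Split each block of \eqref{eq:net} into $z+v_\ell(z)$, of type (A), followed by $z+g_\ell(x)$, of type (B). The proposition applies to these $2L$ maps with $S=3N^2$.

For \eqref{eq:flow}, cut $[0,1]$ into $\lceil4N^2\rceil$ intervals on each of which the integral of $\sup|V|$ is at most $1/(4N)$. Over one interval, a complex solution starting in $\Omega_{2N}$ moves by at most $1/(4N)$. Hence the solution map is holomorphic on $\Omega_{2N}$. At real points Cauchy's estimate gives $|\partial_zV|\le N\sup|V|$, so the solution map has $z$-derivative at least $e^{-1/4}$. All these maps are of type (B) with $S=2N$.
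\end{proof}

\section{Proof of the collapse estimate}

Write $I=[-1,1]$. In this section a prime on a function denotes its derivative in the state variable. We proceed in four steps.

\smallskip\noindent{\bf Step 1.} Replace the chain by increasing polynomial bijections of $I$.

\smallskip\noindent{\bf Step 2.} Find, for each map, a small grid on whose cells it is nearly affine.

\smallskip\noindent{\bf Step 3.} Recover all orbits from approximations of the orbits through grid points.

\smallskip\noindent{\bf Step 4.} Obtain those orbits recursively from the two halves of the chain.

\subsection{Step 1: Reduction to polynomial chains}

Put $R_k=2(k+1)S$ and $\tilde\psi_k(x,z)=\psi_k(x,R_{k-1}z)/R_k$. On $X\times I$ we have
$$
|\tilde\psi_k|\le1-\frac1{2(k+1)},\qquad 0\le\tilde\psi_k'\le1+S^2,
$$
and $\tilde\psi_k'\ge1/(2S)$ in type (B). The rescaled states $z_k/R_k$ lie in $[-\frac12,\frac12]$. Define $\eta$ by
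$$
4\eta L(1+S^2)^LR_L=2^{-n-1}.
$$

The function $\tilde\psi_k$ is holomorphic and bounded by $2$ on a product of Bernstein ellipses around $X\times I$ with parameter $\varrho=1+1/(2SR_L)$. By Cauchy's formula, its tensor Chebyshev coefficient of multi-index $\alpha$ is at most $2^{d+2}\varrho^{-|\alpha|}$. A Chebyshev polynomial of degree $j$ has derivative at most $j^2$ on $I$. Truncation therefore gives a polynomial of total degree $(SLdn)^C$ that approximates $\tilde\psi_k$, together with its $z$-derivative, within $\eta$. In type (A) this polynomial is independent of $x$.

Add $2\eta z$ to it and call the result $p_k$. On $X\times I$ we have $p_k'\ge\tilde\psi_k'+\eta$, $|p_k-\tilde\psi_k|\le3\eta$ and $|p_k|<1$. Let $M$ be the least integer with $4(7/8)^M\le\eta$, and set
$$
\phi_k(x,z)=p_k(x,z)+\bigl(1-p_k(x,1)\bigr)\Bigl(\frac{1+z}2\Bigr)^M-\bigl(1+p_k(x,-1)\bigr)\Bigl(\frac{1-z}2\Bigr)^M.
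$$
Both corrections are nondecreasing on $I$, and $\phi_k(x,\pm1)=\pm1$. Moreover $|\phi_k-\tilde\psi_k|\le4\eta$ for $|z|\le3/4$. By induction, the orbit of $0$ under the maps $\phi_k$ stays within $4\eta L(1+S^2)^L=2^{-n-1}/R_L<1/4$ of the rescaled states. Proposition~\ref{prop:chain} thus follows from the next statement, with $P=(SLdn)^C$.

\begin{proposition}\label{prop:poly}
Let $P\ge\max(2,L)$. Let $\phi_1,\dots,\phi_L$ be real polynomials in $(x,z)$ of total degree at most $P$, such that $\phi_k(x,\cdot)$ maps $I$ onto $I$ for every $x\in X$. Suppose that for each $k$ either
\begin{enumerate}
\item[(A)] $\phi_k$ is independent of $x$ and $\phi_k'\ge2^{-P}$ on $I$, or
\item[(B)] $\phi_k'\ge1/P$ on $X\times I$.
\end{enumerate}
Then their composition in $z$ is within $2^{-P}$, uniformly on $X\times I$, of a rational function of degree at most $P^{C\log2L}$.
\end{proposition}

We usually omit $x$ from the notation. An {\it orbit} is a sequence in $I$ with $z_k=\phi_k(z_{k-1})$. Each point of $I$ at each layer lies on exactly one orbit, and for fixed $x$ the orbits are totally ordered. The {\it transfer map} $\Phi_{ij}$ sends $z_i$ to $z_j$; the case $j<i$ is allowed. Markov's inequality gives $|\phi_k^{(\nu)}|\le P^{2\nu}$ on $I$. In particular, all transfer maps are $2^{2P^2}$-Lipschitz.

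\subsection{Step 2: Grids of small distortion}

\begin{lemma}\label{lem:radius}
For each $k$ there is a $1$-Lipschitz function $\rho_k:I\to[2^{-CP},1]$ such that $\rho_k^{-2}$ is rational of degree at most $2P$, $\int_I\rho_k^{-1}\le P^C$, and
\begin{equation}\label{eq:dist}
\left|\frac{\phi_k'(w+t)}{\phi_k'(w)}-1\right|\le\frac1{20P}
\qquad\text{for }x\in X,\ w\in I,\ t\in\mathbb C,\ |t|\le\rho_k(w).
\end{equation}
\end{lemma}

\begin{proof}
For $|t|\le P^{-2}$, Taylor's formula and Markov's inequality give
$$
|\phi_k'(w+t)-\phi_k'(w)|\le P^2(e^{P^2|t|}-1)\le2P^4|t|.
$$
In type (B) we can therefore take $\rho_k=1/(40P^6)$.

In type (A), the same bound shows that every complex zero $\zeta$ of $\phi_k'$ has distance at least $2^{-P}/(2P^4)$ from $I$. Counting zeros with multiplicity, put
$$
\rho_k(w)=\frac1{40P^2}\Bigl(1+\sum_\zeta|w-\zeta|^{-2}\Bigr)^{-1/2}.
$$
The quotient in \eqref{eq:dist} equals $\prod_\zeta(1+t/(w-\zeta))$, which is within $e^{1/(40P)}-1\le1/(20P)$ of $1$. Differentiation and the inequality $\sum|w-\zeta|^{-3}\le(\sum|w-\zeta|^{-2})^{3/2}$ give the Lipschitz bound. The distance bound gives $\rho_k\ge2^{-CP}$ and $\int_I|w-\zeta|^{-1}dw\le CP$. The latter implies the integral estimate.
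\end{proof}

Put $\kappa=1/(200P)$. Choose a grid $Z_k\subset I$ of at most $P^C$ points, including $\pm1$, such that the integral of $\rho_k^{-1}$ over each cell is at most $\kappa$. On a cell, $\ln\rho_k$ varies by at most $\kappa$. Hence
\begin{equation}\label{eq:cell}
|u-w|\le2\kappa\rho_k(w)\qquad\text{if $u$ and $w$ lie in a common closed cell of $Z_k$}.
\end{equation}
The grids do not depend on $x$.

\subsection{Step 3: Recovering all orbits from sample orbits}

Consider a run of consecutive maps, relabeled $\phi_1,\dots,\phi_\ell$. Fix two layers $i,j\in\{0,\dots,\ell\}$ and an integer $m\ge1$. Let $K=2^{C_0P^2}$ with a sufficiently large absolute constant $C_0$. In particular, $K$ bounds every $1/\rho_k$ and the Lipschitz constant of every transfer map.

\begin{lemma}\label{lem:local}
There are rational functions $q\ge0$ and $Y$ of $(x,w,z)\in X\times I^{\ell+1}\times I$, of degree at most $(Pm)^C$, with the following properties. Let $w=(w_0,\dots,w_\ell)$ be within $\delta\le\kappa/K^2$, in each coordinate, of an orbit $w^*$. Let $z_k=\Phi_{ik}(z)$.
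\begin{enumerate}
\item[(a)] $|Y-z_j|\le K\delta+2P^2(4q)^m$.
\item[(b)] If $z_{k-1}$ and $w^*_{k-1}$ lie in a common closed cell of $Z_k$ for $k=1,\dots,\ell$, then $q\le1/16$.
\end{enumerate}
\end{lemma}

\begin{proof}
Abbreviate $\bar\rho_k=\rho_k(w_{k-1})$. Put $U_0(t)=t$, $\lambda_0=1$, and
$$
U_k(t)=\phi_k\bigl(w_{k-1}+U_{k-1}(t)\bigr)-\phi_k(w_{k-1}),\qquad
\lambda_k=\lambda_{k-1}\phi_k'(w_{k-1}),
$$
$$
\Gamma=\sum_{k=1}^\ell\lambda_{k-1}^2\bar\rho_k^{-2},\qquad r=\tfrac12\Gamma^{-1/2}.
$$
Then $U_k(0)=0$ and $\lambda_{k-1}r\le\bar\rho_k/2$. We claim that
\begin{equation}\label{eq:U}
|U_k'(t)/\lambda_k-1|\le\bigl(1+\tfrac1{20P}\bigr)^k-1<\tfrac1{10},\qquad t\in\mathbb C,\ |t|\le r.
\end{equation}
Indeed, the claim for $k-1$ gives $|U_{k-1}(t)|\le1.1\lambda_{k-1}r\le\bar\rho_k$. The chain rule and \eqref{eq:dist} then give it for $k$.

By \eqref{eq:U}, $U_i$ is injective on this disc. By Rouch\'e's theorem its image contains the disc $|\sigma|<0.9\lambda_ir$. Thus
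$$
U_j\circ U_i^{-1}(\sigma)=\sum_{\nu\ge1}a_\nu\sigma^\nu
$$
is holomorphic for $|\sigma|\le\lambda_ir/2$, and is bounded there by $1.1\lambda_jr\le P^2$. With $\sigma=z-w_i$, define
$$
q=\Bigl(\frac{2\sigma}{\lambda_ir}\Bigr)^2=\frac{16\,\Gamma\sigma^2}{\lambda_i^2},
\qquad
Y=w_j+\sum_{1\le\nu<2m}a_\nu\sigma^\nu.
$$

{\it Degrees.} By induction on $k$, the coefficient of $t^\nu$ in $U_k$ is a polynomial in $(x,w)$ of degree at most $kP\nu$. By the Lagrange inversion formula, $\nu a_\nu$ is the coefficient of $t^{\nu-1}$ in $U_j'(t)(t/U_i(t))^\nu$. So $\lambda_i^{2\nu-1}a_\nu$ is a polynomial of degree at most $CP^2\nu$. Since $\lambda_i$ is a positive polynomial and $\rho_k^{-2}$ is rational, both $q$ and $Y$ are rational of degree at most $(Pm)^C$.

{\it Part (a).} Cauchy's estimate gives $|a_\nu\sigma^\nu|\le P^2q^{\nu/2}$. If $q>1/4$, then
$$
|Y-z_j|\le2+P^2\sum_{1\le\nu<2m}2^{-\nu}(4q)^{\nu/2}\le2P^2(4q)^m.
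$$
Suppose that $q\le1/4$. The number $t=U_i^{-1}(\sigma)$ is real. The sequence $\hat z_k=w_k+U_k(t)$ satisfies $\hat z_i=z_i$ and
$$
|\hat z_k-\phi_k(\hat z_{k-1})|=|w_k-\phi_k(w_{k-1})|\le(1+P^2)\delta.
$$
Both $z_{k-1}$ and $\hat z_{k-1}$ lie in the interval $I\cup[w_{k-1}-\bar\rho_k,w_{k-1}+\bar\rho_k]$. On this interval $2^{-P-1}\le\phi_k'\le2P^2$. Propagating the difference forward and backward from layer $i$ gives
\begin{equation}\label{eq:shadow}
|w_k+U_k(t)-z_k|\le K\delta,\qquad k=0,\dots,\ell.
\end{equation}
Finally, $|Y-\hat z_j|\le P^2\sum_{\nu\ge2m}q^{\nu/2}\le2P^2q^m$. This proves (a).

{\it Part (b).} We have $2\delta\le K\delta\le\kappa\bar\rho_k$. By \eqref{eq:cell} and the Lipschitz property of $\rho_k$,
\begin{equation}\label{eq:near}
|z_{k-1}-w_{k-1}|\le3\kappa\bar\rho_k,\qquad k=1,\dots,\ell.
\end{equation}
Suppose that $q>1/16$ at $z$. Choose $\tilde z$ between $w_i$ and $z$ at which $q=1/16$. By \eqref{eq:shadow} with $t=0$, the orbit through $w_i$ also satisfies \eqref{eq:near}. The orbit through $\tilde z$ lies between the two, so it satisfies \eqref{eq:near} as well. Put $\tilde t=U_i^{-1}(\tilde z-w_i)$. By \eqref{eq:U} and \eqref{eq:shadow},
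$$
0.9\lambda_{k-1}|\tilde t|\le|U_{k-1}(\tilde t)|\le4\kappa\bar\rho_k.
$$
At $\tilde z$ this gives $q\le16(1.1)^2\Gamma\tilde t^{\,2}\le400P\kappa^2<1/16$, a contradiction.
\end{proof}

The {\it sample orbits} are the orbits that pass through a point of $Z_k$ at layer $k-1$, for $k=1,\dots,\ell$. We index them by $k$ and the grid point. Their number is at most $J=P^C$.

\begin{lemma}\label{lem:blend}
There is a rational function $E$ of degree at most $(Pm)^C$, whose variables are $x\in X$, $z\in I$, and one vector $w\in I^{\ell+1}$ for each sample orbit, with the following property. If every $w$ is within $\delta\le\kappa/K^2$ of its sample orbit, then
$$
|E-\Phi_{ij}(z)|\le K\delta+2P^2J\,2^{-m}.
$$
\end{lemma}

\begin{proof}
Let $q_w$ and $Y_w$ be given by Lemma~\ref{lem:local}, and put
$$
E=\frac{\sum_w\pi_wY_w}{\sum_w\pi_w},\qquad \pi_w=\Bigl(q_w+\frac1{16}\Bigr)^{-m}.
$$
Let $(z_k)$ be the orbit with $z_i=z$. Let $w^*$ be the largest sample orbit that does not exceed it; the constant orbit $-1$ is a candidate. No point of $Z_k$ lies in $(w^*_{k-1},z_{k-1}]$, since its orbit would be a larger candidate. Lemma~\ref{lem:local}(b) therefore applies to $w^*$, and $\sum_w\pi_w\ge8^m$. For every $w$ we have $\pi_w(4q_w)^m\le4^m$. Averaging Lemma~\ref{lem:local}(a) completes the proof.
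\end{proof}

\subsection{Step 4: The halving recursion}

We now prove Proposition~\ref{prop:poly}. Let $h_0=\lceil\log L\rceil$ and
$$
\delta_h=2^{-P}\kappa K^{-3}(8K^2)^{h-h_0},\qquad h=0,\dots,h_0.
$$
Choose $m\le CP^3$ with $4P^2J2^{-m}\le\delta_0$. Let $Q=P^C$ bound the degree of $E$ and the total number of coordinates of the vectors $w$. If we substitute $I$-valued rational functions of $x$ of degree at most $D$ for these coordinates, then $E$ becomes a rational function of
\begin{equation}\label{eq:subs}
\text{degree at most $Q$ in $z$ and degree at most $Q+Q^2D$ in $x$.}
\end{equation}
Note also that an approximation of an $I$-valued function with error $\epsilon$ can be made $I$-valued, with error $2\epsilon$, by dividing it by $1+\epsilon$.

We claim the following for $h=0,\dots,h_0$. {\it In every run of at most $2^h$ maps, each transfer map is within $\delta_h$ on $X\times I$ of an $I$-valued rational function of degree at most $Q$ in $z$ and at most $\Delta_h=(Q+Q^2P)(3Q^3)^h$ in $x$.}

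For $h=0$ the sample orbits are $(\zeta,\phi_k(x,\zeta))$ with $\zeta\in Z_k$. These are polynomials in $x$. Lemma~\ref{lem:blend} with $\delta=0$ and \eqref{eq:subs} prove the claim.

Assume the claim for some $h<h_0$, and take a run of length $\ell$ with $2^h<\ell\le2^{h+1}$. Split it at a layer $i_*$ into two runs of length at most $2^h$. The $j$-th coordinate of the sample orbit through $\zeta\in Z_k$ is
$$
\Phi_{i_*j}\bigl(\Phi_{k-1,i_*}(\zeta)\bigr).
$$
Each of these two transfer maps belongs to one of the halves. Replace both by their approximants. The result is an $I$-valued rational function of $x$ alone, of degree at most $(1+Q)\Delta_h$. Its error is at most $2K\delta_h\le\kappa/K^2$.

Substitute these functions into $E$ and make the result $I$-valued. By Lemma~\ref{lem:blend} the error is at most $4K^2\delta_h+\delta_0\le\delta_{h+1}$. By \eqref{eq:subs} the degree in $z$ is again at most $Q$. The degree in $x$ is at most $Q+Q^2(1+Q)\Delta_h\le\Delta_{h+1}$. This proves the claim.

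Since $\delta_{h_0}\le2^{-P}$ and $Q+\Delta_{h_0}\le P^{C\log2L}$, Propositions~\ref{prop:poly} and~\ref{prop:chain} follow. \qed

\section{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
The continuous function $\tau$ is nowhere differentiable, so it is neither convex nor concave. The sign of a distributional second derivative is preserved under $L^1$ limits. Hence $\tau$ has $L^1$ distance $c_0>0$ from the set of all convex or concave functions.

Let $R$ be rational of degree at most $D$, where $D\ge1$, and choose $k$ with $6D\le2^k<12D$. The numerator of $R''$ has degree at most $3D$. So $R$ is convex or concave on at least half of the dyadic intervals of length $2^{-k}$. On each of them, $H^{\circ k}$ is an affine map onto $[0,1]$, and $\tau$ is an affine function plus $2^{-k}\tau\circ H^{\circ k}$. Therefore
$$
\|\tau-R\|_{L^1}\ge2^{k-1}c_04^{-k}\ge\frac{c_0}{24D}.
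$$
Apply Theorem~\ref{thm:collapse} with $n=C_1N$. This gives $D=(C_1N^2)^{C\log2L}$ for networks, and the same bound with $L$ replaced by $N$ for flows. Since $L\le N$, a large absolute constant $C_1$ ensures that $2^{-n}\le c_0/(48D)$. Thus $\|\tau-u\|_{L^1}\ge c_0/(48D)$, which gives both assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circuit}(b)]
Let $R$ be rational of degree at most $2^{k-2}$. On at least half of the dyadic intervals of length $2^{1-k}$, the function $R-\frac12$ does not change sign. On one half of each such interval, $|f-R|\ge\frac12$. Hence $\|f-R\|_{L^1}\ge1/8$. On the other hand, Theorem~\ref{thm:collapse} with $n=5$ gives a rational function of degree at most $2^{C\log^2N}$ whose $L^1$ distance from $f$ is at most $3/32$. So $C\log^2N>k-2$. Since $N\ge2$, the assertion follows.
\end{proof}

\chapter{Constructions with one scalar register}

We first show that Fourier blocks can execute simple piecewise linear programs to exponential accuracy. All upper bounds are then obtained by writing such programs.

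\section{Scalar programs and Fourier blocks}

A {\it program} is a finite sequence of instructions acting on one real register $z$. There are two kinds of instruction.
\begin{itemize}
\item A {\it shift} replaces $z$ by $z+\xi\cdot x+\xi_0$. Its length is $1+\log(1+\|\xi\|_1+|\xi_0|)$.
\item A {\it kink} multiplies $z$ by $\alpha_+>0$ if $z\ge0$, and by $\alpha_->0$ if $z<0$. Its length is $1+|\log\alpha_+|+|\log\alpha_-|$. Dilations are a special case.
\end{itemize}
The length $M$ of a program is the sum of these lengths. Its output $\Pi(x,z)$ is increasing and $2^M$-Lipschitz in $z$.

\runin{An example: increasing piecewise linear maps}
Consider such a map with $p\ge1$ breakpoints and slopes in $[2^{-B},2^B]$, where $B\ge1$. Suppose that the breakpoints and their images lie in $[-2^B,2^B]$. Then the map is a program of length $CpB$. Indeed, first apply its leftmost affine piece. Then, for each breakpoint from left to right, shift its image to $0$, apply a kink with $\alpha_-=1$ to correct the slope, and shift back.

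\begin{lemma}\label{lem:compile}
Let $\Pi$ be a program of length $M$. There is a sequence of Fourier blocks of size $C(M+n)^4$, all with $|dv_\ell/dz|\le1/2$ on $\R$, whose composition is within $2^{-n}$ of $\Pi(x,z)$ whenever $x\in X$, $|z|\le4$ and $|\Pi(x,z)|\le4$. The same accuracy is attained by the time-one map of a vector field as in \eqref{eq:flow}, with $N\le C(M+n)^4$.
\end{lemma}

\begin{proof}
We call the following four kinds of map {\it elementary}:
$$
z\mapsto\lambda z\quad(\tfrac12\le\lambda\le\tfrac32),\qquad
z\mapsto z+\xi\cdot x+\xi_0\quad(\|\xi\|_1+|\xi_0|\le1),
$$
$$
\mu_\pm(z)=z+2\sum_{j\ge1}\frac{(\pm1/5)^j}{j}\sin jz,\qquad
\chi_\theta(z)=z+\theta\,e(z)\quad(|\theta|\le\tfrac14),
$$
where $e(z)=\frac12\sin z\,(1+\sin\frac z2)$. All of them are $\frac32$-Lipschitz on $\R$.

{\it Kinks from elementary maps.} On $(-\pi,\pi)$ use the coordinate $t=\tan(z/2)$. The derivative of $\mu_\pm$ is a Poisson kernel. Integrating it shows that $\mu_\pm$ acts as $t\mapsto(3/2)^{\pm1}t$. The map $\chi_\theta$ is a smooth increasing bijection of $[-\pi,\pi]$, with derivative $1-\theta$ at $\pi$ and $1$ at $-\pi$. Expanding at these endpoints shows that it acts as $t\mapsto\sigma_\theta(t)+O(1)$, uniformly in $t\in\R$ and $\theta$. Here $\sigma_\theta$ is the kink with $\alpha_+=1/(1-\theta)$ and $\alpha_-=1$. Since $\sigma_\theta$ is positively homogeneous,
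\begin{equation}\label{eq:kink}
\mu_-^{\circ k}\circ\chi_\theta\circ\mu_+^{\circ k}(z)=\sigma_\theta(z)+O\bigl(|z|^3+(2/3)^k\bigr),\qquad|z|\le1.
\end{equation}
All intermediate values lie in $(-\pi,\pi)$.

{\it The program as a word.} Let $\eta=2^{-C_2(M+n)}$ with a large constant $C_2$. Multiply the register by $\eta$, run the program with all shifts multiplied by $\eta$, and divide by $\eta$. By homogeneity this computes $\Pi$ exactly. The middle part factors into $O(M)$ elementary shifts, elementary dilations and kinks $\sigma_\theta$. Its states are at most $2^{CM}\eta$.

Replace each $\sigma_\theta$ using \eqref{eq:kink}, with $k=O(M+n)$ such that $(2/3)^k\le\eta^3$. By induction along the word, the accumulated error is at most $2^{CM}\eta^3$. After the final dilation it is at most $2^{CM}\eta^2\le2^{-n-1}$. The first and last dilations factor into $O(M+n)$ elementary ones, along which $|z|$ changes monotonically. So $\Pi$ is within $2^{-n-1}$ of a word of $O((M+n)^2)$ elementary maps, whose states are at most $17/4$ in absolute value.

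{\it Elementary maps as blocks.} The truncated arcsine series
$$
p_m(u)=\sum_{j<m}\binom{2j}{j}\frac{\sin^{2j+1}u}{4^j(2j+1)}
$$
is a trigonometric polynomial of degree less than $2m$, with total amplitude at most $\pi/2$. For $|u|\le1$ we have $|p_m(u)-u|\le Ce^{-cm}$. Also $|p_m'|\le1$ on $\R$, because $p_m'$ is $\cos u$ times a partial sum of the positive series for $(1-\sin^2u)^{-1/2}$.

For a dilation take $v(z)=8(\lambda-1)p_m(z/8)$. For a shift take $g(x)=p_m(\xi\cdot x+\xi_0)$. Truncate the series for $\mu_\pm$ after $m$ terms, and use $\chi_\theta$ as it stands. Each elementary map is now within $Ce^{-cm}$, for $|z|\le5$, of one block with $|dv/dz|\le1/2$. The block has width and frequencies $O(m)$ and total amplitude $O(1)$. The choice $m=C(M+n)^2$ keeps the error accumulated along the word below $2^{-n-1}$. This proves the first assertion.

{\it Flows.} Use instead the time-one maps of the four fields
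$$
8\ln\lambda\;p_m(z/8),\qquad p_m(\xi\cdot x+\xi_0),\qquad\pm\ln\tfrac32\,\sin z,\qquad-\ln(1-\theta)\,e(z).
$$
The first two approximate the dilation and the shift within $Ce^{-cm}$ for $|z|\le5$. The third is exactly $\mu_\pm$. The fourth is a smooth increasing bijection of $[-\pi,\pi]$ with the same endpoint derivatives as $\chi_\theta$, so \eqref{eq:kink} holds for it too. These fields are bounded by $C$ on $\Omega_{2m}$. Concatenate them and rescale time to $[0,1]$.
\end{proof}

To obtain a network of the form \eqref{eq:net}, we start from $z=0$ and prepend a zero block.

\section{Order-preserving constructions}

\subsection{Adding a function to an occupied register}

Fix a number $n_0\ge1$. We say that $h:X\to[-1,1]$ has {\it cost} $\gamma$ if, for all $n\ge n_0$ and $|\theta|\le1$, some program of length at most $\gamma n$ satisfies
$$
|\Pi(x,z)-z-\theta h(x)|\le2^{-n}(1+|z|)\qquad\text{on }X\times\R.
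$$
Each coordinate $x_i$ has cost $2$. Part (b) of the next lemma applies a function that need not be monotone, at the price of computing its argument twice.

\begin{lemma}\label{lem:cost}
\begin{enumerate}
\item[(a)] If $h_1,\dots,h_k$ have costs $\gamma_1,\dots,\gamma_k$, $k\le2^{n_0}$ and $\sum|\theta_i|\le1$, then $\sum\theta_ih_i$ has cost $4\sum\gamma_i$.
\item[(b)] Let $h$ have cost $\gamma$. Let $F:[-1,1]\to[-1,1]$ be piecewise linear with $p$ pieces and $2^{n_0}$-Lipschitz. Then $F\circ h$ has cost $C(\gamma+p)$.
\item[(c)] Let $T:[0,1]\to[0,1]$ be piecewise linear with $p$ pieces and $2^{n_0/r}$-Lipschitz, for an integer $r\ge1$. Then $T^{\circ k}(x_i)$ has cost $(Cp)^r$ for $0\le k\le r^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Run the $k$ programs in succession, each with accuracy parameter $n+n_0+2\le4n$. Inductively, each of them starts at a value $u$ with $1+|u|\le3(1+|z|)$. The total error is at most $3k2^{-n-n_0-2}(1+|z|)\le2^{-n}(1+|z|)$.

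(b) Extend $F$ to $\R$ by constants. Put $\epsilon=2^{-n-n_0-2}$ and $\delta=2^{-n-4}\epsilon$, so that $\log(1/\delta)\le9n$. Perform the following operations:
$$
z\leftarrow\epsilon z,\qquad z\leftarrow z+h(x),\qquad z\leftarrow z+\epsilon\theta F(z),\qquad z\leftarrow z-h(x),\qquad z\leftarrow z/\epsilon.
$$
The second and fourth use the programs for $h$ with accuracy $\delta$. The third has slopes in $[\frac34,\frac54]$, so it is a program of length $Cp$. The total length is at most $C(\gamma+p)n$.

Let $z$ denote the initial value, and let $e_1,e_2$ be the errors of the two calls. Then $|e_1|\le\delta(1+|z|)$ and $|e_2|\le3\delta(1+|z|)$. The output is
$$
z+\theta F\bigl(h(x)+\epsilon z+e_1\bigr)+(e_1+e_2)/\epsilon.
$$
It differs from $z+\theta F(h(x))$ by at most $(2^{n_0+1}\epsilon+4\delta/\epsilon)(1+|z|)\le2^{-n}(1+|z|)$.

(c) Write $T^{\circ k}$ as a composition of at most $r$ maps $T^{\circ j}$ with $j\le r$. Each has at most $p^r$ pieces and is $2^{n_0}$-Lipschitz. Extend it to $[-1,0]$ by a constant. Now apply (b) at most $r$ times.
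\end{proof}

\subsection{Self-similar functions}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
Here constants may depend on $a,g,T$. Let $f_r$ be the sum of the first $r^2$ terms of $f$, so that $\|f-f_r\|_\infty\le C|a|^{-r^2}$. Put
$$
A=\max(1,\|g\|_\infty)\max\Bigl(1,\sum_{k\ge1}|a|^{-k}\Bigr).
$$
With $n_0=Cr$, parts (c), (b) and (a) of Lemma~\ref{lem:cost} show that $f_r/A$ has cost $2^{Cr}$. Run the corresponding program from $z=0$ with $n=\max(n_0,r^2)$, and apply Lemma~\ref{lem:compile}. We obtain a network, or a flow, of size $2^{Cr}$ that is uniformly within $2^{1-r^2}$ of $f_r/A$.

Multiplying all states by $A$ multiplies the amplitudes by $A$ and divides the state frequencies by $A$. This preserves order, and changes the size by at most a constant factor. The result approximates $f$ within $Ce^{-cr^2}$. Take $r=\lfloor c\log N\rfloor$. Small values of $N$ are absorbed by the constant.
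\end{proof}

\subsection{Circuit functions}

For $\nu\ge k+1$, let $X_\nu$ be the set of $x\in X$ whose coordinates all have distance at least $2^{-\nu}$ from $2^{-k}\mathbb Z$. Then
\begin{equation}\label{eq:bad}
|X\setminus X_\nu|\le d\,2^{k+1-\nu}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:circuit}(a)]
Put $r=\lceil\sqrt s\rceil$, $\nu=C(s+n)$ and $n_0=2r\nu$. We say that a function on $X_\nu$ has cost $\gamma$ if it has an extension to $X$ of cost $\gamma$.

{\it Digits.} For $u\le\frac12-2^{-\nu}$ let $T(u)=2u$ and $F(u)=0$. For $u\ge\frac12+2^{-\nu}$ let $T(u)=2u-1$ and $F(u)=1$. Interpolate linearly in between. Both maps have three pieces on $[0,1]$ and are $2^\nu$-Lipschitz. On $X_\nu$, the $j$-th digit of $x_i$ equals $F(T^{\circ(j-1)}(x_i))$ for $j\le k$. By Lemma~\ref{lem:cost}, each input of the circuit has cost $2^{Cr}$.

{\it Gates.} List the gates in topological order, and divide them into at most $r$ consecutive groups of at most $r$ gates. At most $2r$ wires enter group $i$ from outside. Encode their values $y_1,y_2,\dots$ as
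$$
A_i=\sum_j2^{-j}y_j\in4^{-r}\mathbb Z\cap[0,1].
$$
The number $A_i$ determines the value of every gate in group $i$.

Consider the terms of $A_i$ that come from one earlier group $i'$. Their sum has the form $\theta_{ii'}F_{ii'}(A_{i'})$, where $\theta_{ii'}$ is the sum of their weights and $F_{ii'}$ takes values in $[0,1]$. By linear interpolation, we may take $F_{ii'}$ to be $4^r$-Lipschitz with at most $4^r+1$ pieces. The remaining terms of $A_i$ are multiples of input digits. All the weights sum to at most $1$. By Lemma~\ref{lem:cost}, $A_i$ has a cost $\gamma_i$ with
$$
\gamma_i\le2^{Cr}+C\sum_{i'<i}\gamma_{i'}.
$$
Hence $\gamma_i\le(1+C)^i2^{Cr}$.

The output $f=\sum_j2^{-j}o_j$ is one more sum of the same kind, with at most $s$ terms. So it has cost $2^{Cr}$ on $X_\nu$. Lemma~\ref{lem:compile} now gives $u\in\cA_N$, with $N\le2^{Cr}n^C$, that is within $2^{-n-1}$ of $f$ on $X_\nu$ and is bounded by $2$ on $X$. By \eqref{eq:bad}, its $L^2$ error is at most $2^{-n}$.
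\end{proof}

\section{One non-monotone block type gives polynomial simulation}

\subsection{Branches}

We add a third instruction, the {\it branch}: if $z>t$, then replace $z$ by $z+y$. Here $t$ and $y$ are constants. The {\it margin} of a branch is $|z-t|$ at the time it is executed.

\begin{lemma}\label{lem:branch}
Fix $\beta>1$ and let $M\ge2$. Consider a sequence of at most $M$ shifts, kinks and branches, run from $z=0$. Suppose that each shift and kink has length at most $M$, and that each branch has $|t|,|y|\le2^M$. Suppose also that, for $x$ in a set $X'\subset X$, all margins are at least $2^{-M}$ and the output lies in $[-1,1]$. Then the output is approximated within $2^{-M}$ on $X'$ by a network of size $C_\beta M^C$, with blocks as in Theorem~\ref{thm:circuit}(c).
\end{lemma}

\begin{proof}
By adding shifts we may assume that all thresholds $t$ are zero. All register values are bounded by $B=2^{CM^2}$.

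The odd function $\varphi(u)=u-\beta\sin u$ is strictly convex on $(0,\pi)$, with $\varphi'(0)<0$ and $\varphi(\pi)>0$. So it has a zero $u_0\in(0,\pi)$, and $\lambda=\varphi'(u_0)=\varphi'(-u_0)$ is positive. For small $\epsilon>0$ define
$$
\psi(z)=-u_0+\epsilon z\quad(z\le-2^{-M-1}),\qquad
\psi(z)=u_0+\epsilon(z+y)\quad(z\ge2^{-M-1}),
$$
and interpolate linearly in between. If $\epsilon|y|\le u_0$, then $\psi$ is increasing and hence is a program. Taylor's formula at $\pm u_0$ gives
$$
\frac{\varphi(\psi(z))}{\lambda\epsilon}=z+y\,\mathbf 1_{z>0}+O_\beta(\epsilon B^2),\qquad2^{-M-1}\le|z|\le2B.
$$
Replace every branch by the left side, with $\epsilon=c_\beta2^{-CM^2}$. A correctly taken branch does not amplify errors. By induction, the accumulated error stays below $2^{-M-1}$, and so every branch is taken correctly for $x\in X'$.

We now have an alternating composition of programs and copies of $\varphi$. The programs have total length at most $C_\beta M^C$. At every junction the state lies in $[-\frac72,\frac72]$. The product of the Lipschitz constants of all the pieces, each taken to be at least $1$, is at most $2^{C_\beta M^C}$. Apply Lemma~\ref{lem:compile} to each program with a sufficiently large $n\le C_\beta M^C$. The additional accumulated error then stays below $2^{-M-1}$. In particular, the range conditions of that lemma hold at every junction.
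\end{proof}

\subsection{Evaluating a circuit in one register}

\begin{proof}[Proof of Theorem~\ref{thm:circuit}(c)]
Number the gates $1,\dots,G$ in topological order. To each node $y$, whether an input or a gate, assign the constant
$$
c_y=\sum_{\text{wires from $y$ to a gate $g$}}4^{-g}\;+\;4^{-G-1}\sum_{j:\ \text{output $j$ is node $y$}}2^{-j}.
$$
These constants are nonnegative, and their sum is less than $\frac23+\frac14<1$. We describe a sequence of instructions that outputs $f(x)$ for $x\in X_\nu$.

{\it Loading the inputs.} We first place in the register the sum of $c_y$ over the input digits $y$ that equal $1$. Treat the coordinates one at a time. Suppose that the register holds the partial sum $\sigma\in[0,1]$ for the coordinates before $x_i$. Put $\eta=2^{-\nu-1}$, and replace the register by $x_i+\eta\sigma$. For $j=1,\dots,k$, with $y$ the $j$-th digit of $x_i$, execute
$$
\text{if $z>2^{-j}$, add $-2^{-j}+\eta c_y$.}
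$$
The term that carries the partial sum stays in $[0,\eta]$. Hence the $j$-th test reads the $j$-th digit of $x_i$, with margin at least $\eta$. The register ends at $x_i-\hat x_i+\eta\tilde\sigma$, where $\hat x_i=2^{-k}\lfloor2^kx_i\rfloor$ and $\tilde\sigma$ is the updated sum.

To remove the remainder $x_i-\hat x_i$, add $1-2^{-k-1}-x_i$. The register becomes
$$
(1-2^{-k}-\hat x_i)+2^{-k-1}+\eta\tilde\sigma.
$$
The first term lies in $2^{-k}\mathbb Z\cap[0,1)$. Repeat the $k$ branches without the terms $\eta c_y$. They remove this first term, with margins at least $2^{-k-1}-\eta\ge\eta$. Subtracting $2^{-k-1}$ and dividing by $\eta$ leaves $\tilde\sigma$.

{\it Evaluating the gates.} We maintain the following invariant. Before gate $g$ is processed,
$$
z=\sum_{g'=g}^Ge_{g'}4^{-g'}+4^{-G-1}o.
$$
Here $e_{g'}\in\{0,1,2\}$ counts the wires into $g'$ from processed nodes of value $1$, and $o\in[0,1]$ is the contribution of those nodes to $f$. The invariant holds after loading. The terms after the first sum to at most $\frac23\,4^{-g}$. Execute
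\begin{enumerate}
\item add $c_g$;
\item if $z>\frac{11}6\,4^{-g}$, add $-2\cdot4^{-g}-c_g$;
\item if $z>\frac56\,4^{-g}$, add $-4^{-g}$.
\end{enumerate}
The first instruction records the value $1$ for gate $g$, and the bound $\frac23\,4^{-g}$ remains valid. The second withdraws this value exactly when $e_g=2$, as NAND requires. The two branches together erase the term $e_g4^{-g}$, with margins at least $4^{-g}/6$. So the invariant holds for $g+1$. After the last gate, multiplication by $4^{G+1}$ gives $f(x)$.

{\it Size and error.} Lemma~\ref{lem:branch} applies on $X_\nu$ with $M=C(s+\nu)$. It gives $u\in\cF_N$ with $N\le C_\beta(s+\nu)^C$ and $|u-f|\le2^{-\nu}$ on $X_\nu$. On the rest of $X$ we have $|u|\le2N^2$ directly from \eqref{eq:net}. By \eqref{eq:bad}, the choice $\nu=C_\beta(s+n)$ gives $L^2$ error at most $2^{-n}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sim}]
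In the given network, all node values and all error amplification factors are at most $2^{Cp^2}$. Fixed-point arithmetic with $C(p^2+n)$ bits therefore evaluates $f$ within $2^{-n-1}$, and the result can be clipped to $[0,1)$. Addition, multiplication, comparison and the sine function are computable in time polynomial in the number of bits \cite{Bre}, and hence by circuits of polynomial size. So $f$ is within $2^{-n-1}$ of a circuit function of size $(p+n)^C$. Apply Theorem~\ref{thm:circuit}(c) with $\beta=2$.
\end{proof}

\chapter{Limitations and concluding remarks}

The two accounts of depth in the Prologue describe different abilities. An order-preserving scalar network of size $N$ can amplify exponentially, which is enough to resolve a jump \cite{DMR}. The largest number of periods of a square wave that it can reproduce, however, is $N^{\Theta(\log N)}$, by Theorem~\ref{thm:circuit}(a) and (b). Reaching a stretched exponential rate for the Takagi function requires blocks that do not preserve order, and no scalar flow supplies such blocks.

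Some bound on the weights is needed for Theorem~\ref{thm:collapse}, since one neuron of huge frequency already requires a huge rational degree. For the very fast rates of networks that combine ReLU and periodic activations with unrestricted weights, see \cite{YZ}. Our constructions respect the polynomial bound, but they use exponentially small quantities and hence high precision.

We leave three questions open. First, the constants in Theorem~\ref{thm:rate}(a) and (b) do not match, and we do not know the true constant for the Takagi function. Second, Corollary~\ref{cor:sim} is an $L^2$ statement. Whether one scalar state also suffices for polynomial simulation in the uniform norm is unknown to us. Third, Theorem~\ref{thm:circuit}(a) measures the target by Boolean size. We do not know whether every ReLU network with $p$ bounded real weights has an order-preserving simulation of size $\exp(p^{1/2+o(1)})$ at fixed accuracy.

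\begin{thebibliography}{99}

\bibitem{DM} O.~Davis and M.~Motamed. Approximation power of deep neural networks: an explanatory mathematical survey. arXiv:2207.09511.

\bibitem{Kam} A.~Kammonen, J.~Kiessling, P.~Plech\'a\v{c}, M.~Sandberg, A.~Szepessy, and R.~Tempone. Smaller generalization error derived for a deep residual neural network compared to shallow networks. {\it IMA J. Numer. Anal.}, 43, 2023. arXiv:2010.01887.

\bibitem{DMR} O.~Davis, M.~Motamed, and O.~Runborg. Fourier residual networks achieve spectral accuracy for discontinuous functions. arXiv:2605.03549.

\bibitem{DDFHP} I.~Daubechies, R.~DeVore, S.~Foucart, B.~Hanin, and G.~Petrova. Nonlinear approximation and (deep) ReLU networks. {\it Constr. Approx.}, 55, 2022.

\bibitem{Tel15} M.~Telgarsky. Representation benefits of deep feedforward networks. arXiv:1509.08101.

\bibitem{Tel17} M.~Telgarsky. Neural networks and rational functions. In {\it ICML}, 2017.

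\bibitem{DDT} E.~Dupont, A.~Doucet, and Y.~W.~Teh. Augmented neural ODEs. In {\it NeurIPS}, 2019.

\bibitem{KKW} C.~Kuehn, S.-V.~Kuntz, and T.~W\"ohrer. Universal approximation constraints of narrow ResNets: the tunnel effect. arXiv:2603.28591.

\bibitem{RL} J.~Ren and L.-H.~Lim. Low-dimensional topology of deep neural networks. arXiv:2606.31856.

\bibitem{VYS} G.~Vardi, G.~Yehudai, and O.~Shamir. Width is less important than depth in ReLU neural networks. In {\it COLT}, 2022.

\bibitem{BCW} O.~Bournez, J.~Cohen, and A.~Wurm. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840.

\bibitem{Sitz} V.~Sitzmann, J.~Martel, A.~Bergman, D.~Lindell, and G.~Wetzstein. Implicit neural representations with periodic activation functions. In {\it NeurIPS}, 2020.

\bibitem{Gus} D.~Gusfield. {\it Sensitivity analysis for combinatorial optimization}. PhD thesis, University of California, Berkeley, 1980.

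\bibitem{Car} P.~Carstensen. {\it The complexity of some problems in parametric linear and combinatorial programming}. PhD thesis, University of Michigan, 1983.

\bibitem{FHS} L.~Foschini, J.~Hershberger, and S.~Suri. On the complexity of time-dependent shortest paths. {\it Algorithmica}, 68, 2014.

\bibitem{She} D.~Shepard. A two-dimensional interpolation function for irregularly-spaced data. In {\it Proc. 23rd ACM National Conference}, 1968.

\bibitem{Far} R.~Farwig. Rate of convergence of Shepard's global interpolation formula. {\it Math. Comp.}, 46, 1986.

\bibitem{BC} M.~Ben-Or and R.~Cleve. Computing algebraic formulas using a constant number of registers. {\it SIAM J. Comput.}, 21, 1992.

\bibitem{BIZ} K.~Bringmann, C.~Ikenmeyer, and J.~Zuiddam. On algebraic branching programs of small width. {\it J. ACM}, 65, 2018.

\bibitem{Wil} R.~Williams. Simulating time with square-root space. In {\it STOC}, 2025.

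\bibitem{Sha} Y.~Shalunov. Improved bounds on the space complexity of circuit evaluation. arXiv:2504.20950.

\bibitem{KR} H.~Karloff and W.~Ruzzo. The iterated mod problem. {\it Inform. and Comput.}, 80, 1989.

\bibitem{Bre} R.~Brent. Fast multiple-precision evaluation of elementary functions. {\it J. ACM}, 23, 1976.

\bibitem{YZ} D.~Yarotsky and A.~Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. In {\it NeurIPS}, 2020. arXiv:1906.09477.

\end{thebibliography}

\end{document}
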